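\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Sparse Optimization without Convexity\\ via Discounted Sequential LASSO and Softmax Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

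\begin{abstract}
The LASSO and attention mechanisms are routinely used to select features for nonconvex models, while their optimization guarantees rely on convexity. Axiotis and Yasuda asked whether the Polyak--\L{}ojasiewicz (PL) condition can take its place, and called for a theory of selection by softmax attention. We address both problems with one selection rule: run the Sequential LASSO, but discount each feature's penalty by its past squared gradients. The rule is deterministic, has no parameters, and produces a single ranking of the features. If $\kappa$ is the ratio of the restricted smoothness and restricted PL constants, then for every $k$, the first $\lceil\kappa k\rceil$ features do at least as well as the best $k$ features, with no additive error. For vector-valued features, the factor $\kappa$ is optimal under the Unique Games Conjecture, and improving on $\kappa-1$ is NP-hard. Earlier $O(\kappa k)$ bounds required restricted strong convexity.

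We then prove that softmax attention carries out this rule by itself. One run of gradient flow from zero, with a suitable weight decay and sufficiently many logits, achieves the same tradeoff up to an arbitrarily small additive error. The loss may be nonconvex, and the softmax is kept in place. We give applications to column subset selection with linearly dependent columns and to actuator selection in linear quadratic control.
\end{abstract}

\section{Introduction}

Feature selection asks for a few inputs of a model that perform as well as the best small set of inputs. Let $l:\R^n\to\R$ be a loss whose coordinates are partitioned into $t$ \emph{features}. A feature may be a single coefficient, an embedding, or a block of a weight matrix. For $S\subseteq[t]$, let $l_S$ be the infimum of $l$ over vectors supported on the features in $S$, and let $\OPT_k=\min_{|S|\le k}l_S$. Computing $\OPT_k$ is hard even for least squares \cite{Nat95,FKT15}. One therefore looks for a set $S$ of $s$ features with
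\begin{equation}\label{eq:goal}
 l(0)-l_S\ \ge\ \gamma\,\bigl(l(0)-\OPT_k\bigr).
\end{equation}
The case $\gamma=1$ is of particular interest, since it measures how many extra features an efficient algorithm needs in order to give up nothing in loss.

\subsection{Related work: prior guarantees and their use of convexity}

Write $L_q$ for the smoothness constant of $l$ on $q$ features, and for now write $\mu$ for its strong convexity constant on $s+k$ features. Orthogonal Matching Pursuit (OMP) repeatedly adds the feature with the largest gradient and refits. It comes within $\eps$ of $\OPT_k$ using $O(k(L_1/\mu)\log(1/\eps))$ features \cite{SSZ10,EKDN18}. Algorithms that also delete features avoid the dependence on $\eps$, at the cost of squaring the condition number \cite{SSZ10,JTK14}. Axiotis and Sviridenko removed the square by adaptive regularization. Their randomized algorithm uses $(12L_2/\mu+6)k$ features \cite{AS21}, and their faster deterministic algorithm uses $(128L_{s+k}/\mu+2)k$ \cite{AS22}. Both have additive error $\eps$. Lin, Mirrokni and Woodruff \cite{LMW26} showed that no smaller power of the condition number is possible under a form of the Small-Set Expansion Hypothesis.

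Axiotis and Yasuda \cite{AY23} connected this theory to $\ell_1$ regularization. For strictly convex losses, they proved that the group version of the Sequential LASSO \cite{LC14} selects the same features as OMP. They also showed that Group OMP with Replacement needs only $(L_2^2/\mu^2+1)k$ features. Observing that the analysis of OMP only needs a Polyak--\L{}ojasiewicz (PL) inequality \cite{Pol63,KNS16}, they asked whether their results extend to nonconvex losses of this kind. The analyses behind the accuracy-independent bounds above do not extend directly. They use strong convexity to show that a suboptimal solution has coefficients that are cheap to delete. Under PL, two equally good solutions may be far apart.

\begin{question}\label{q:pl}
Under a PL condition alone, can an efficient algorithm match $\OPT_k$ with a number of features that does not depend on the accuracy? If so, how many are needed?
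\end{question}

A second gap concerns attention. A popular heuristic multiplies the features by a trainable softmax mask and keeps those that receive the most attention. Axiotis and Yasuda single out its analysis as a critical problem. The guarantees in \cite{YBC23,AY23} remove the softmax, so that the objective becomes equivalent to a LASSO \cite{Hof17}. They also assume convexity and a new global minimization for each selected feature. Later work treats more general masks, again through their global minimizers for convex losses \cite{YAF24}.

\begin{question}\label{q:att}
Does a softmax mask, trained by a gradient method, provably select good features?
\end{question}

\subsection{Our results}

From now on, $\mu_q$ denotes the PL constant of $l$ restricted to any $q$ features (Definition~\ref{def:pl}). This assumption is implied by restricted strong convexity with the same constant. It allows nonconvex losses, duplicated features, and nonunique minimizers. We write $\nabla_Ul$ for the part of the gradient on the features in $U$, and $v(U)=\sum_{i\in U}v_i$.

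Our algorithm gives every feature a price, initially $1$. In each round, the features pay down their prices in proportion to their squared gradient norms, and the first to reach zero is selected. Payments carry over to later rounds. This is the Sequential LASSO with penalty weights equal to the square roots of the prices (Proposition~\ref{prop:lasso}). Resetting the prices after every round would give OMP.

\begin{algorithm}
\caption{Discounted Sequential LASSO.}\label{alg:main}
\begin{algorithmic}[1]
\Function{Auction}{selected set $S$, prices $\rho$, bids $v$}
 \State Let $i^*$ minimize $\rho_i/v_i$ among $i$ with $v_i>0$, and let $\alpha=\rho_{i^*}/v_{i^*}$
 \State \Return $(S\cup\{i^*\},\ \rho-\alpha v)$
\EndFunction
\Function{DiscountedSequentialLASSO}{loss $l$}
 \State $S_0\gets\varnothing$, $\rho\gets(1,\dots,1)$
 \For{$r=0$ to $t-1$}
  \State Let $\beta^{(r)}$ be any vector supported on $S_r$ with $\nabla_{S_r}l(\beta^{(r)})=0$
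  \State $v_i\gets\norm{\nabla_il(\beta^{(r)})}^2$ for all $i\in[t]$
  \State If $v=0$, add the remaining features one at a time in any order and exit the loop
  \State $(S_{r+1},\rho)\gets$ \Call{Auction}{$S_r,\rho,v$}
 \EndFor
 \State \Return $S_1\subset S_2\subset\dots\subset S_t$
\EndFunction
\end{algorithmic}
\end{algorithm}

The first $s$ rounds cost $s$ refits and $s$ gradients, as in OMP. Our main theorem answers Question~\ref{q:pl}.

\begin{theorem}[Sparse optimization under PL]\label{thm:main}
Let $s,k\in[t]$. Suppose that $l$ is $L_s$-smooth at sparsity $s$ and $\mu_{s+k}$-PL at sparsity $s+k$, and let $\kappa=L_s/\mu_{s+k}$. Then the set $S_s$ of Algorithm~\ref{alg:main} satisfies \eqref{eq:goal} with
\begin{equation}\label{eq:gamma}
 \gamma=\min\Bigl\{1,\ \frac{s}{\kappa k}\Bigr\}.
\end{equation}
In particular, $l_{S_s}\le\OPT_k$ whenever $s\ge\kappa k$.
\end{theorem}
\begin{proof}
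See Section~\ref{sec:main}.
\end{proof}

The algorithm is not told $k$, $s$, $L_s$ or $\mu_{s+k}$, so one ranking serves all of them. To our knowledge, such a ranking is new even for least squares under restricted strong convexity. The theorem follows from a statement that needs smoothness alone.

\begin{theorem}[Arbitrary smooth losses]\label{thm:amplify}
Suppose that $l$ is $L_s$-smooth at sparsity $s$. In any run of Algorithm~\ref{alg:main}, for every nonempty $U\subseteq[t]$ there is an iterate $\beta^{(r)}$ with $r<s$ such that
\[
 l_{S_s}\ \le\ l(\beta^{(r)})-\frac{s}{|U|}\cdot\frac{\norm{\nabla_Ul(\beta^{(r)})}^2}{2L_s}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:main}.
\end{proof}

Exact refits are not essential. In Appendix~\ref{app:fast} we replace them by single gradient steps. Given a target value at least $\OPT_k$ and any $\xi\in(0,1)$, the resulting algorithm comes within $\eps$ of the target using $\lceil\kappa k/(1-\xi)\rceil$ features and $O((\kappa/\xi)\log(1/\eps))$ gradients in total.

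The factor $\kappa$ is sharp, including its constant.

\begin{theorem}[Optimality]\label{thm:hard}
Fix an integer $d\ge2$ and $\eta\in(0,1)$. Consider least squares losses with vector-valued features that have $\mu_q=1$ and $L_q=\min\{q,d\}$ for every $q$, so that $\kappa\le d$. Given $k$, consider the task of finding $\beta$ supported on at most $ck$ features with $l(\beta)\le\OPT_k+1/4$.
\begin{itemize}
\item For $d\ge3$ and $c=d-1-\eta$, the task is NP-hard.
\item For $c=d-\eta$, it is NP-hard under the Unique Games Conjecture.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

The bounds of \cite{AS21,AY23} involve $L_2$, which can be much smaller than $L_s$, and under strong convexity they can therefore be better than ours. Theorem~\ref{thm:hard} shows that this advantage cannot be kept under PL. Its instances have $L_2/\mu_q=2$ for every $d$, so no sparsity bound of the form $f(L_2/\mu)\,k$ is achievable unless $\mathrm P=\mathrm{NP}$. The selection rule also has to change. Proposition~\ref{prop:omp} gives instances with $\kappa=5$ and $k=1$ on which OMP and OMP with Replacement need arbitrarily many features.

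\subsubsection{Techniques}

The usual analysis of OMP compares the gain of one round with the remaining gap. This gives geometric convergence, and hence a factor $\log(1/\eps)$. We compare the gain of \emph{all later rounds together} with the remaining gap. At any iterate, PL bounds the gap from above by the squared gradient on the optimal support. Smoothness bounds the total later gain from below by the squared gradient on the final set $S_s$. It thus suffices to find one round in which $S_s$ carries $\kappa$ times as much squared gradient as the optimal support.

The prices guarantee such a round. Every feature of $S_s$ has paid exactly $1$, and no feature has paid more. So $S_s$ has paid at least $s/k$ times as much as any $k$ features, and the same must be true in some single round. The argument never compares an iterate with an optimal vector, which is why it needs no convexity.

\subsubsection{Connections to softmax attention}

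Take $N\ge t$ logits $w\in\R^N$ and weights $\beta\in\R^n$, with $\beta_i$ the block of feature $i$. We scale the attention weights to have mean one, and apply weight decay to $\beta$ only:
\begin{equation}\label{eq:att}
 F(w,\beta)=l(x)+\frac\lambda2\norm\beta^2,\qquad x_i=p_i\beta_i,\qquad p=N\softmax(w).
\end{equation}
When there are many features we can take $N=t$. Otherwise, the extra $N-t$ logits are attached to no weights. By symmetry they stay equal during training, so they cost one additional scalar.

\begin{algorithm}
\caption{Softmax attention in a single run.}\label{alg:att}
\begin{algorithmic}[1]
\State Run gradient flow on $F$ from $w=0$, $\beta=0$
\State \Return the first $s$ features whose attention $p_i$ reaches $\lambda^{1/6}$ (all of them, if there are fewer)
\end{algorithmic}
\end{algorithm}

We show that $p_i^{-2}$ behaves like the price of feature $i$. This answers Question~\ref{q:att}.

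\begin{theorem}[Softmax attention]\label{thm:att}
There is an absolute constant $C$ for which the following holds. Let $l,s,k,\gamma$ be as in Theorem~\ref{thm:main}, and let $\eps>0$. Let $B\ge\max\{2,s,k,1/L_s,1/\mu_{s+k},1/\eps\}$ be such that
\begin{enumerate}
\item[(a)] $\nabla l$ is $B$-Lipschitz and $l(0)-\inf l\le B$;
\item[(b)] every $x$ supported on at most $s$ features with $l(x)\le l(0)+1$ has $\norm x\le B$.
\end{enumerate}
If $\lambda\ge B^C$ and $N\ge\lambda^3$, then the output $S$ of Algorithm~\ref{alg:att} satisfies
\[
 l(0)-l_S\ \ge\ \gamma\,\bigl(l(0)-\OPT_k\bigr)-\eps.
\]
It suffices to run the flow until time $\lambda B^3$. Assumption (b) can be dropped if $N\ge e^{\lambda^2}$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:att}.
\end{proof}

Thus the first $\lceil\kappa k\rceil$ features to attract attention are, after refitting, as good as the best $k$ features up to $\eps$. The theorem concerns continuous time, and we have not optimized $C$.

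\subsubsection{Applications to column subset selection and control}

Restricted strong convexity fails as soon as a few features are linearly dependent. The PL condition only involves nonzero singular values.

\begin{corollary}[Dependent features and columns]\label{cor:css}
Let $h$ be $m$-strongly convex with $M$-Lipschitz gradient, and let $X\ne0$. Write $X_U$ for the columns of $X$ that belong to the features in $U$. Let $\sigma_{\max}$ be the largest singular value of any $X_U$ with $|U|\le s$, and let $\sigma_+$ be the smallest \emph{nonzero} singular value of any $X_U$ with $|U|\le s+k$. Then Theorem~\ref{thm:main} applies with
\[
 \kappa=\frac{M\sigma_{\max}^2}{m\sigma_+^2}
\]
to the regression loss $l(\beta)=h(X\beta)$, and to the column subset selection loss $l(V)=h(X-XV)$, whose features are the rows of $V$.
\end{corollary}

The formulation of column subset selection by rows of $V$ is the one used in \cite{AY23}.

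Our second application is nonconvex. Consider the system $x_{j+1}=Ax_j+Gu_j$, where $A$ has spectral radius less than $1$ and $\mathbb E\,x_0x_0^\top=I$. A controller $u_j=-Kx_j$ has cost $J(K)=\mathbb E\sum_{j\ge0}(x_j^\top Qx_j+\norm{u_j}^2)$, where $Q\succ0$. Each row of $K$ is an actuator. Let $\Sigma_K=\mathbb E\sum_{j\ge0}x_jx_j^\top$ and $P_0=\sum_{j\ge0}(A^\top)^jQA^j$.

\begin{corollary}[Actuator selection]\label{cor:lqr}
By solving one Riccati equation per actuator, we can rank the actuators so that the following holds. For every stabilizing controller $K^*$ that uses $k\ge1$ actuators, the optimal controller on the first $s$ actuators has cost at most $J(K^*)$ whenever
\[
 s\ \ge\ \norm{\Sigma_{K^*}}_{\rm op}\bigl(1+\norm{G^\top P_0G}_{\rm op}\bigr)\,k.
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:apps}.

\subsection{Related work: primal--dual algorithms for covering}

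Paying down prices is the primal--dual method of Bar-Yehuda and Even for vertex cover \cite{BE81}. Fujito \cite{Fuj99} applied it to Wolsey's submodular cover problem \cite{Wol82}, and Lemma~\ref{lem:auction} is the accounting argument of that literature. Our contribution is to run it on squared gradients, and to show that softmax attention does so too. The condition number then takes the role of the largest number of sets containing an element. On the instances of Theorem~\ref{thm:hard}, Theorem~\ref{thm:main} reduces to the classical factor $d$ for hypergraph vertex cover.

Two-sided comparisons between gains and squared gradients, under strong convexity, appear in work on weak and differential submodularity \cite{DK11,EKDN18,QS19}. Within sparse optimization, the closest update to ours is that of \cite{AS22}. It lowers ridge weights by amounts that, at a stationary point of the regularized loss, are proportional to squared gradients. There it is combined with hard thresholding and analyzed through convexity.

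\subsection{Related work: implicit regularization}

The adaptive inverse scale space method \cite{BMBO13} also admits a feature when an accumulated quantity reaches a threshold. So does gradient flow on a Hadamard product, in the limit of small initialization \cite{PF23}. Both accumulate signed gradients, which can cancel over time. In \eqref{eq:att}, the weight decay makes $\beta_i$ track the current gradient, so the logits accumulate its square. Recovery guarantees for Hadamard products in linear models with restricted isometry are given in \cite{VKR19,ZYH19}.

\subsection{Open directions}

The first question is whether there is an analogue for rank constraints under PL. Our proof uses that a feature is either selected or not, whereas an optimal subspace can be arbitrarily close to the selected one without lying in it. A second question is whether Theorem~\ref{thm:att} holds for stochastic gradient descent with moderate $\lambda$. Finally, our results concern the LASSO followed locally from the current fit. We have not analyzed global minimizers of the nonconvex LASSO objective.

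\section{Preliminaries}

Throughout, $l$ is continuously differentiable and bounded below, and $\norm\cdot$ is the Euclidean or Frobenius norm. We pad restrictions such as $\nabla_Ul$ with zeros when convenient.

\begin{definition}[Restricted smoothness and restricted PL]\label{def:pl}
Let $L_q,\mu_q>0$. The loss $l$ is \emph{$L_q$-smooth at sparsity $q$} if, for all $|U|\le q$ and all $\beta,\Delta$ supported on $U$,
\[
 l(\beta+\Delta)\le l(\beta)+\ip{\nabla l(\beta)}{\Delta}+\frac{L_q}2\norm\Delta^2.
\]
It is \emph{$\mu_q$-PL at sparsity $q$} if, for all $|U|\le q$ and all $\beta$ supported on $U$,
\begin{equation}\label{eq:pl}
 l(\beta)-l_U\le\frac{\norm{\nabla_Ul(\beta)}^2}{2\mu_q}.
\end{equation}
\end{definition}

Taking $\Delta=-\nabla_Ul(\beta)/L_q$ gives the reverse of \eqref{eq:pl}. For $|U|\le q$ and $\beta$ supported on $U$,
\begin{equation}\label{eq:smooth}
 l(\beta)-l_U\ \ge\ l(\beta)-l(\beta+\Delta)\ \ge\ \frac{\norm{\nabla_Ul(\beta)}^2}{2L_q}.
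\end{equation}
By \eqref{eq:pl}, every stationary point of $l$ restricted to $U$ attains $l_U$. When both inequalities hold, gradient descent on $U$ has geometrically decaying gaps and step lengths, so it converges to such a point.

It is necessary to impose PL on the restrictions, and not only on $l$. Any feasible linear system $X\beta=y$ can be rewritten with orthonormal rows, and then $\frac12\norm{X\beta-y}^2$ is globally $1$-smooth and $1$-PL. Finding its sparsest zero is still NP-hard \cite{Nat95}.

\section{Guarantees for Discounted Sequential LASSO}\label{sec:main}

\subsection{The auction}

\begin{lemma}\label{lem:auction}
Start from $S_0=\varnothing$ and unit prices, and call \textsc{Auction} $s\ge1$ times. Let the bids $v^{(r)}\in\R_{\ge0}^t$ of round $r$ be any nonzero vector that vanishes on $S_r$. Then $|S_s|=s$, and for every nonempty $U\subseteq[t]$ there is an $r<s$ with
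\[
 \frac{v^{(r)}(S_s)}{s}\ \ge\ \frac{v^{(r)}(U)}{|U|}.
\]
\end{lemma}
\begin{proof}
The winner of a round has a positive bid, so it is a new feature. Let $\alpha_r$ be the multiplier of round $r$. Its definition keeps all prices nonnegative and makes the winner's price zero. The winner never bids again. Therefore
\[
 \sum_{r<s}\alpha_rv_i^{(r)}\le1\quad\text{for all }i\in[t],\qquad\text{with equality for }i\in S_s.
\]
Averaging over $S_s$ and over $U$ gives
\[
 \sum_{r<s}\alpha_r\left(\frac{v^{(r)}(S_s)}s-\frac{v^{(r)}(U)}{|U|}\right)\ge0.
\]
All $\alpha_r$ are nonnegative and $\alpha_0>0$, so the differences cannot all be negative.
\end{proof}

\subsection{From bids to loss}

\begin{proof}[Proof of Theorem~\ref{thm:amplify}]
We claim that for some $r<s$,
\[
 \norm{\nabla_{S_s}l(\beta^{(r)})}^2\ge\frac s{|U|}\norm{\nabla_Ul(\beta^{(r)})}^2.
\]
If the loop exits at some $r<s$, both sides are zero there. Otherwise the claim is Lemma~\ref{lem:auction}, since stationarity makes the bids vanish on $S_r$. The vector $\beta^{(r)}$ is supported on $S_r\subseteq S_s$, so \eqref{eq:smooth} on the set $S_s$ finishes the proof.
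\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S^*$ be a set of $k$ features with $l_{S^*}=\OPT_k$. Let $r$ be given by Theorem~\ref{thm:amplify} for $U=S^*$, and put $W=S_r\cup S^*$. The gradient at $\beta^{(r)}$ vanishes on $S_r$, so \eqref{eq:pl} gives
\[
 \norm{\nabla_{S^*}l(\beta^{(r)})}^2=\norm{\nabla_Wl(\beta^{(r)})}^2\ge2\mu_{s+k}\bigl(l(\beta^{(r)})-l_W\bigr).
\]
Since $l(\beta^{(r)})\ge l_W$ and $\gamma\le s/(\kappa k)$, we obtain
\[
 l_{S_s}\le l(\beta^{(r)})-\frac{s}{\kappa k}\bigl(l(\beta^{(r)})-l_W\bigr)\le(1-\gamma)\,l(\beta^{(r)})+\gamma\,l_W.
\]
Finally, $l(\beta^{(r)})=l_{S_r}\le l(0)$ and $l_W\le\OPT_k$. Rearranging gives \eqref{eq:goal}.
\end{proof}

\subsection{Selection of features by the LASSO}

Fix a round $r$ with $v\ne0$. Assume that the unselected prices are positive, which can fail only after a tie. Consider the weighted Group LASSO objective
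\begin{equation}\label{eq:lasso}
 l(\beta)+\lambda\sum_{i\notin S_r}\sqrt{\rho_i}\,\norm{\beta_i}.
\end{equation}
The following is a local form of the equivalence in \cite{AY23}, and it holds without convexity.

\begin{proposition}\label{prop:lasso}
Let $\lambda^*=\max_{i\notin S_r}\sqrt{v_i/\rho_i}$. The point $\beta^{(r)}$ is stationary for \eqref{eq:lasso} if and only if $\lambda\ge\lambda^*$. If $(\beta,\lambda)$ is sufficiently close to $(\beta^{(r)},\lambda^*)$ and $\beta$ is stationary for \eqref{eq:lasso}, then every $i\notin S_r$ with $\beta_i\ne0$ minimizes $\rho_i/v_i$.
\end{proposition}
\begin{proof}
Stationarity requires $\nabla_{S_r}l(\beta)=0$. For $i\notin S_r$, it requires $\norm{\nabla_il(\beta)}\le\lambda\sqrt{\rho_i}$ when $\beta_i=0$, and $\nabla_il(\beta)=-\lambda\sqrt{\rho_i}\,\beta_i/\norm{\beta_i}$ otherwise. This gives the first claim. If $i$ does not minimize $\rho_i/v_i$, then $\norm{\nabla_il(\beta)}<\lambda\sqrt{\rho_i}$ at $(\beta^{(r)},\lambda^*)$. The strict inequality persists in a neighborhood, where it forces $\beta_i=0$.
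\end{proof}

\section{Guarantees for Softmax Attention}\label{sec:att}

In this section we prove Theorem~\ref{thm:att}. Put $L=L_s$ and $\mu=\mu_{s+k}$. We treat the unattached logits as features with no coordinates. The notation $O(\cdot)$ hides factors $B^c$ with $c$ an absolute constant independent of $C$. Hence each of the finitely many terms $O(\lambda^{-a})$ below, with $a>0$, is at most $1/(100B)$ once $C$ is large enough.

\subsection{The dynamics}

Rescale time so that $(\dot w,\dot\beta)=-\lambda\nabla F$, and call the new time $\tau$. Write
\[
 g=\nabla l(x),\qquad e_i=\nabla_{\beta_i}F=p_ig_i+\lambda\beta_i.
\]
The gradient of $F$ is locally Lipschitz. Along the flow, $\dot F=-\lambda\norm{\nabla F}^2$ and $l(0)-B\le F\le l(0)$. So the velocity is square integrable, the flow exists for all time, and
\begin{equation}\label{eq:energy}
 l(x)\le l(0),\qquad\norm\beta^2\le\frac{2B}\lambda,\qquad\norm g^2\le2B^2,\qquad\int_0^\infty\norm e^2\,d\tau\le\frac B\lambda.
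\end{equation}
The third bound uses $\norm g^2\le2B(l(x)-\inf l)$, which follows from assumption (a).

Let $\tau_i$ be the first time at which $p_i=\lambda^{1/6}$, and let $S(\tau)=\{i:\tau_i\le\tau\}$. Let $T>0$ be the smaller of $B^3$ and the first time at which $|S(\tau)|\ge s$. Let $S$ be the set selected by time $T$, with ties broken arbitrarily. Then $|S|\le s$, and $S(\tau)\subseteq S$ for $\tau<T$. Later selections can only decrease $l_S$, so it suffices to prove the theorem for this $S$. By \eqref{eq:energy} and Cauchy--Schwarz,
\begin{equation}\label{eq:e}
 \int_0^T\norm e\,d\tau=O(\lambda^{-1/2}).
\end{equation}

We first check that the unselected features barely affect the model.

\begin{lemma}\label{lem:trunc}
For $\tau<T$, let $\tilde x$ be the restriction of $x$ to $S(\tau)$. Then $\norm{x-\tilde x}$, $|l(x)-l(\tilde x)|$ and $\norm{g-\nabla l(\tilde x)}$ are all $O(\lambda^{-1/3})$. Under assumption (b), $\norm x\le B+1$.
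\end{lemma}
\begin{proof}
Outside $S(\tau)$ we have $p_i<\lambda^{1/6}$, so $\norm{x-\tilde x}\le\lambda^{1/6}\norm\beta=O(\lambda^{-1/3})$. The other two estimates follow from (a) and \eqref{eq:energy}. In particular $l(\tilde x)\le l(0)+1$, so (b) gives $\norm{\tilde x}\le B$.
\end{proof}

Let $\pi=p/N$ and $h_i=-\lambda p_i\ip{g_i}{\beta_i}$. Substituting the definition of $e_i$ in two ways gives
\begin{equation}\label{eq:h}
 h_i=\lambda^2\norm{\beta_i}^2-\lambda\ip{e_i}{\beta_i}=p_i^2\norm{g_i}^2-p_i\ip{g_i}{e_i}.
\end{equation}
Put $H=\sum_jh_j$. Since $\partial p_j/\partial w_i=p_j(\mathbf 1[i=j]-\pi_i)$, the logits satisfy $\dot w_i=h_i-\pi_iH$. It follows that
\begin{equation}\label{eq:logp}
 \frac d{d\tau}\log p_i=\dot w_i-\sum_j\pi_j\dot w_j=h_i+z_i,\qquad z_i=-\pi_iH-\sum_j\pi_jh_j+H\sum_j\pi_j^2.
\end{equation}
The term $z_i$ is the effect of the softmax normalization. It could suppress the unselected features if the selected ones took most of the attention. The next lemma rules this out.

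\begin{lemma}\label{lem:norm}
Let $Z(\tau)=\int_0^\tau\norm z_\infty$. Then $Z(T)=O(1/\lambda)$, and $p_i\ge1/2$ on $[0,T]$ for every $i$.
\end{lemma}
\begin{proof}
By \eqref{eq:logp}, $\norm z_\infty\le3\norm p_\infty\norm h_1/N$. By \eqref{eq:energy}, \eqref{eq:e} and the first formula in \eqref{eq:h},
\[
 \int_0^T\norm h_1\,d\tau\le\int_0^T\bigl(\lambda^2\norm\beta^2+\lambda\norm e\norm\beta\bigr)\,d\tau=O(\lambda).
\]
Hence for every $T'\le T$,
\begin{equation}\label{eq:Z}
 Z(T')\le O(\lambda/N)\cdot\max_{\tau\le T'}\norm{p(\tau)}_\infty.
\end{equation}
Suppose that $Z(T')\le1$, and first assume (b). At any time when $p_i\ge\lambda$, equations \eqref{eq:h} and \eqref{eq:logp} give
\[
 \dot p_i=\frac{\lambda^2\norm{x_i}^2}{p_i}-\lambda\ip{e_i}{x_i}+z_ip_i\le\lambda\bigl(\norm x^2+\norm e\norm x\bigr)+\norm z_\infty p_i.
\]
Apply Gr\"onwall's inequality from the last time at which $p_i=\lambda$. With Lemma~\ref{lem:trunc} and \eqref{eq:e}, this gives $p_i=O(\lambda)$ on $[0,T']$. By \eqref{eq:Z}, $Z(T')=O(\lambda^2/N)=O(1/\lambda)$.

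If (b) is dropped and $N\ge e^{\lambda^2}$, integrate \eqref{eq:logp} to get $\log p_i\le O(\lambda)\le\lambda^2/2$ on $[0,T']$. Then \eqref{eq:Z} again gives $Z(T')=O(1/\lambda)$.

In both cases $Z(T')\le1$ implies $Z(T')=O(1/\lambda)<1$. Since $Z$ is continuous and $Z(0)=0$, the bound holds at $T$. Finally, \eqref{eq:h} gives $h_i\ge-\norm{e_i}^2/4$. Therefore $\log p_i\ge-B/(4\lambda)-Z(T)\ge-\log2$.
\end{proof}

\subsection{Attention weights as prices}

\begin{lemma}\label{lem:prices}
For every feature $i$,
\[
 2\int_0^T\norm{g_i}^2\,d\tau\le1+O(\lambda^{-1/3}).
\]
For every $i\in S$,
\[
 2\int_0^T\norm{g_i}^2\,d\tau\ge1-O(\lambda^{-1/3})\qquad\text{and}\qquad\int_{\tau_i}^T\norm{g_i}^2\,d\tau=O(\lambda^{-1/3}).
\]
\end{lemma}
\begin{proof}
Let $\rho_i=p_i^{-2}$. By \eqref{eq:logp} and the second formula in \eqref{eq:h},
\[
 \dot\rho_i=-2\norm{g_i}^2+\frac{2\ip{g_i}{e_i}}{p_i}-2\rho_iz_i.
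\]
Since $p_i\ge1/2$, the last two terms have total absolute value at most $4\norm g\norm e+8\norm z_\infty$. By \eqref{eq:e} and Lemma~\ref{lem:norm}, for all $0\le a\le b\le T$,
\[
 2\int_a^b\norm{g_i}^2\,d\tau=\rho_i(a)-\rho_i(b)\pm O(\lambda^{-1/2}).
\]
The claims follow from $\rho_i(0)=1$, $\rho_i>0$, and $\rho_i(\tau_i)=\lambda^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:att}]
Let $S^*$ be an optimal set of $k$ features. For $\tau<T$, apply \eqref{eq:pl} to $\tilde x$ on $S(\tau)\cup S^*$, and apply \eqref{eq:smooth} to $\tilde x$ on $S$. Passing from $\tilde x$ to $x$ by Lemma~\ref{lem:trunc}, we get
\begin{align*}
 l(x)-\OPT_k&\le\frac{\norm{g_{S^*}}^2+\norm{g_{S(\tau)}}^2}{2\mu}+O(\lambda^{-1/3}),\\
 l(x)-l_S&\ge\frac{\norm{g_S}^2}{2L}-O(\lambda^{-1/3}).
\end{align*}
Let $\bar l=T^{-1}\int_0^Tl(x)\,d\tau$, so that $\bar l\le l(0)$. By Lemma~\ref{lem:prices},
\[
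 \int_0^T\norm{g_{S(\tau)}}^2\,d\tau=\sum_{i\in S}\int_{\tau_i}^T\norm{g_i}^2\,d\tau=O(\lambda^{-1/3}).
\]
Integrating the two inequalities and using the other two bounds of that lemma gives
\begin{equation}\label{eq:final}
 T(\bar l-\OPT_k)\le\frac k{4\mu}+O(\lambda^{-1/3}),\qquad T(\bar l-l_S)\ge\frac{|S|}{4L}-O(\lambda^{-1/3}).
\end{equation}

If $|S|<s$, then $T=B^3\ge k/(\mu\eps)$. Subtracting the two bounds gives $l_S\le\OPT_k+\eps/4+O(\lambda^{-1/3})\le\OPT_k+\eps$, which implies the theorem.

If $|S|=s$, take any $i\in S$. Then $4B^2T\ge2\int_0^T\norm{g_i}^2\,d\tau\ge1/2$, so $1/T=O(1)$. Since $s/L\ge\gamma k/\mu$, the bounds \eqref{eq:final} give $\bar l-l_S\ge\gamma(\bar l-\OPT_k)-O(\lambda^{-1/3})$. Hence
\[
 l_S\le(1-\gamma)\,\bar l+\gamma\,\OPT_k+\eps\le(1-\gamma)\,l(0)+\gamma\,\OPT_k+\eps.
\]
The rescaled time $B^3$ corresponds to time $\lambda B^3$ of the original flow.
\end{proof}

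\appendix

\section{Guarantees without Refitting}\label{app:fast}

Algorithm~\ref{alg:fast} is gradient descent on a growing set of features. It holds auctions only when the gradient on the current set is too small to make progress.

\begin{algorithm}
\caption{Gradient descent with auctions.}\label{alg:fast}
\begin{algorithmic}[1]
\Function{AuctionDescent}{loss $l$, target $\ell$, constants $L,\mu,\xi,\eps$}
 \State $\beta\gets0$, $S\gets\varnothing$, $\rho\gets(1,\dots,1)$
 \While{$l(\beta)-\ell>\eps$}
  \State $D\gets l(\beta)-\ell$, and $v_i\gets\norm{\nabla_il(\beta)}^2$ for all $i$
  \While{$v(S)<2\xi\mu D$}
   \State $(S,\rho)\gets$ \Call{Auction}{$S,\rho,v|_{[t]\setminus S}$}
  \EndWhile
  \State $\beta\gets\beta-\nabla_Sl(\beta)/L$
 \EndWhile
 \State \Return $\beta$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Let $l$ be $L$-smooth at sparsity $s$ and $\mu$-PL at sparsity $s+k$. Let $\kappa=L/\mu$, $\xi\in(0,1)$ and $s\ge\kappa k/(1-\xi)$. If $\OPT_k\le\ell<l(0)-\eps$, then Algorithm~\ref{alg:fast} returns a vector supported on at most $s$ features with $l(\beta)\le\ell+\eps$. The number of gradients it evaluates is at most
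\[
 \left\lceil\frac\kappa\xi\,\log\frac{l(0)-\ell}\eps\right\rceil.
\]
\end{theorem}
\begin{proof}
Let $S^*$ be an optimal set of $k$ features. Consider a call to \textsc{Auction} with $|S|<s$. By \eqref{eq:pl} on $S\cup S^*$,
\[
 v(S^*\setminus S)\ge2\mu D-v(S)>2(1-\xi)\mu D>0.
\]
In particular, the bids are nonzero and the call is well defined.

Suppose that $s$ calls have been made, producing $S_s$. By Lemma~\ref{lem:auction}, at one of these calls the current $\beta$ and $D$ satisfied
\[
 \norm{\nabla_{S_s}l(\beta)}^2\ge\frac sk\cdot2(1-\xi)\mu D\ge2LD.
\]
By \eqref{eq:smooth}, $l_{S_s}\le l(\beta)-D=\ell$. At every later test of the inner loop, \eqref{eq:pl} on $S_s$ therefore gives $v(S_s)\ge2\mu D$. No further call is made, so $|S|\le s$ throughout.

Each gradient step is taken with $v(S)\ge2\xi\mu D$. By \eqref{eq:smooth}, the new gap is at most $(1-\xi/\kappa)D$, which gives the bound on the number of steps.
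\end{proof}

Within one inner loop, all ratios $\rho_i/v_i$ decrease by the same amount, so the loop can be carried out with a single sort. If $\OPT_k$ is unknown, one can search over $\ell$ by bisection. A call with zero bids or with $|S|=s$ certifies that $\ell<\OPT_k$.

\section{Lower Bounds}\label{app:hard}

\subsection{Hardness of improving the factor \texorpdfstring{$\kappa$}{kappa}}

We use two known results on minimum vertex cover in $d$-uniform hypergraphs, for fixed $d$ and $\eta\in(0,1)$. For $d\ge3$, it is NP-hard to approximate within $d-1-\eta$ \cite{DGKR05}. For $d\ge2$, it is NP-hard to approximate within $d-\eta$ under the Unique Games Conjecture \cite{KR08}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take a $d$-uniform hypergraph on $[t]$. Give feature $i$ one coordinate $\beta_{i,e}$ for each edge $e$ containing $i$, and set
\[
 l(\beta)=\frac12\sum_er_e^2,\qquad r_e=1-\sum_{i\in e}\beta_{i,e}.
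\]
Distinct edges use distinct coordinates, so $l_U$ is half the number of edges disjoint from $U$. If $\beta$ is supported on $U$, then
\[
 \norm{\nabla_Ul(\beta)}^2=\sum_e|e\cap U|\,r_e^2\ge\sum_{e:\,e\cap U\ne\varnothing}r_e^2=2\bigl(l(\beta)-l_U\bigr).
\]
Thus we may take $\mu_q=1$. The Hessian on $U$ is block diagonal, with one all-ones block of size $|e\cap U|$ for each edge. Thus we may take $L_q=\min\{q,d\}$.

If $k$ is the size of a minimum cover, then $\OPT_k=0$, and the support of any $\beta$ with $l(\beta)\le1/4$ is a cover. Solving the task for every $k$ and keeping the smallest cover found therefore approximates vertex cover within the factor $c$.
\end{proof}

\subsection{Failure of OMP and OMP with Replacement}

Both algorithms insert the unselected feature with the largest gradient at the restricted minimizer.

\begin{proposition}\label{prop:omp}
For every $t\ge3$ there is a convex loss on $t$ scalar features with $\OPT_1=0$, and with $L_q=1$ and $\mu_q=1/5$ for all $q$, such that the following holds. At every sparsity up to $t-2$, OMP has positive loss. So does OMP with Replacement started from the output of OMP, after any number of iterations.
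\end{proposition}
\begin{proof}
Write $\beta=(y,\beta_t)$ with $y\in\R^{t-1}$, and let $a_j=2^{-j}$ for $j<t$. Define
\[
 l(\beta)=\tfrac12\dist(\beta,\mathcal K)^2,\qquad\mathcal K=\{(y,\beta_t):2\norm{y-a}\le\beta_t\}.
\]
This loss is convex and $1$-smooth, and it vanishes at $(0,2\norm a)$. Its gradient has squared norm $2l$ and lies in the polar cone $\{(u,u_t):\norm u\le-2u_t\}$. Hence $(\nabla_tl)^2\ge2l/5$, which gives \eqref{eq:pl} with constant $1/5$ on every set containing $t$. On the hyperplane $\beta_t=0$,
\[
 l=\tfrac25\norm{y-a}^2,\qquad\nabla l=\bigl(\tfrac45(y-a),\ -\tfrac25\norm{y-a}\bigr).
\]
This gives \eqref{eq:pl} with constant $4/5$ on all other sets.

For $S\subsetneq[t-1]$, the restricted minimizer is $y=a|_S$, and its loss is positive. Let $j$ be the smallest index outside $S$. Then $\norm{y-a}^2\le\frac43a_j^2$, so $|\nabla_tl|<\frac45a_j=|\nabla_jl|$. Neither algorithm ever inserts feature $t$.
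\end{proof}

By Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} reaches loss zero on these instances with at most five features.

\section{Proofs of the Applications}\label{app:apps}

\begin{proof}[Proof of Corollary~\ref{cor:css}]
For the regression loss, smoothness with constant $M\sigma_{\max}^2$ is immediate. Let $\beta$ be supported on $U$ with $|U|\le s+k$. Put $u=\nabla h(X\beta)$, and let $\Pi$ be the orthogonal projection onto the range of $X_U$. Minimizing the strong convexity lower bound for $h$ over that range gives
\[
 l(\beta)-l_U\le\frac{\norm{\Pi u}^2}{2m}\le\frac{\norm{X_U^\top u}^2}{2m\sigma_+^2}=\frac{\norm{\nabla_Ul(\beta)}^2}{2m\sigma_+^2}.
\]
For column subset selection, the map $V\mapsto XV$ restricted to the rows in $U$ is a direct sum of copies of $X_U$. It has the same nonzero singular values, so the same argument applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lqr}]
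We use the cost difference identity of \cite{FGKM18}, and recall its derivation. For a stabilizing $K$, let $A_K=A-GK$, and let $P_K\succ0$ solve $P_K=Q+K^\top K+A_K^\top P_KA_K$. Then $J(K)=\tr P_K$. Put
\[
 E=K-G^\top P_KA_K,\qquad M=I+G^\top P_KG.
\]
For $K'=K+\Delta$, expanding gives
\[
 Y:=Q+K'^\top K'+A_{K'}^\top P_KA_{K'}-P_K=\Delta^\top E+E^\top\Delta+\Delta^\top M\Delta.
\]
If $K'$ is stabilizing, then $P_{K'}-P_K=\sum_{j\ge0}(A_{K'}^\top)^jYA_{K'}^j$. Taking traces,
\begin{equation}\label{eq:lqr}
 J(K')-J(K)=\tr(\Sigma_{K'}Y).
\end{equation}
If $Y\preceq0$, then $A_{K'}^\top P_KA_{K'}\prec P_K$, so $K'$ is stabilizing by Lyapunov's criterion.

In round $r$, let $K$ be the optimal controller on the actuators $S_r$, and let $v_i^{(r)}$ be the squared norm of row $i$ of $E$. The Riccati equation says that the rows of $E$ in $S_r$ vanish, so these are valid bids for \textsc{Auction}. If they are all zero, we complete the ranking arbitrarily. The controller $K$ is optimal from every initial state, so $P_K\preceq P_0$. Hence $I\preceq M\preceq\bar LI$ for $\bar L=1+\norm{G^\top P_0G}_{\rm op}$. Write $E_U$ for $E$ with the rows outside $U$ set to zero.

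Let $S^*$ be the set of actuators used by $K^*$. By Lemma~\ref{lem:auction}, or trivially if the bids vanish, some round $r<s$ has $\norm{E_{S_s}}^2\ge(s/k)\norm{E_{S^*}}^2$. We apply \eqref{eq:lqr} twice in that round.

First take $K'=K^*$. Then $\Delta$ is supported on the rows $S_r\cup S^*$, so $\Delta^\top E=\Delta^\top E_{S^*}$. Completing the square gives $Y\succeq-E_{S^*}^\top E_{S^*}$, and therefore
\[
 J(K)-J(K^*)\le\norm{\Sigma_{K^*}}_{\rm op}\norm{E_{S^*}}^2.
\]
Next take $\Delta=-E_{S_s}/\bar L$. Then $Y\preceq-E_{S_s}^\top E_{S_s}/\bar L$, so $K'$ is stabilizing, and it uses only the actuators in $S_s$. Since $\Sigma_{K'}\succeq I$,
\[
 J(K)-J(K')\ge\frac{\norm{E_{S_s}}^2}{\bar L}\ge\frac{s}{k\bar L}\norm{E_{S^*}}^2.
\]
When $s\ge\norm{\Sigma_{K^*}}_{\rm op}\bar Lk$, the two bounds give $J(K')\le J(K^*)$.
\end{proof}

\end{document}
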